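\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\bits}{\{0,1\}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sL}{\mathsf{L}}

\title{Learning a Binary Subsequence Is Hard,\\ Even from Nearly Unbiased Strings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The shuffle ideal of a word $u$ is the set of strings that contain $u$ as a subsequence.
Angluin, Aspnes, Eisenstat and Kontorovich (2013) proved that shuffle ideals are learnable under the uniform distribution and cryptographically hard to learn over sufficiently large alphabets. They left the binary alphabet open.
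We settle their question: improperly learning one binary shuffle ideal is at least as hard as learning Boolean formulas.
We then determine how much randomness in the inputs makes the problem easy. Suppose that, before a string of length $n$ is labeled, each bit is kept with probability $\rho$ and is otherwise replaced by a fair coin.
Learning remains hard at $\rho=n^{-1/2+\delta}$ for every constant $\delta>0$, while at $\rho=n^{-1/2-\delta}$ any inverse-polynomial error can be reached in polynomial time.
For statistical query algorithms the threshold is unconditional, and we locate it up to polylogarithmic factors.
\end{abstract}

\section{Introduction}

Strings in $\bits^n$ are labeled according to whether they contain an unknown binary word as a subsequence. Can we learn to predict the labels in time $\poly(n)$? If not, how close to uniform must the strings be before we can? The first question was left open by \citet{AAEK}. We answer it negatively under standard cryptographic assumptions, and we answer the second up to a factor $n^{o(1)}$ in the bias of each bit. Table~\ref{tab:results} lists the results.

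Earlier work covers two extremes. Under the uniform distribution the hidden word can be recovered one letter at a time \citep{AAEK}, and this extends to i.i.d.\ and Markovian sources \citep{Chen}. Under arbitrary distributions, improper learning is hard once the alphabet is large enough \citep{AAEK}. For automata, one would pass from a large alphabet to a binary one by writing each letter as a block of bits. For subsequences this fails, because a block of the pattern can be matched with bits taken from several blocks of the text. Our reductions make use of such misaligned matches. The amount of misalignment acts as a counter, and one counter is enough to evaluate a formula.

\begin{table}[ht]
\centering
\caption{Learning one shuffle ideal from strings of length $n$. In a $\rho$-smooth distribution each bit is kept with probability $\rho$ and is otherwise uniform. Bold entries are proved here.}
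\label{tab:results}
\smallskip
\begin{tabular}{llll}
\toprule
Alphabet & Input distribution & Complexity & Reference\\
\midrule
large & arbitrary & Hard$^{a}$ & \citet{AAEK}\\
binary & arbitrary ($\rho=1$) & \textbf{Hard}$^{b}$ & Theorem~\ref{thm:free}\\
binary & $\rho\ge n^{-1/2+\delta}$ & \textbf{Hard}$^{b}$ & Theorem~\ref{thm:smooth}\\
binary & $\rho\ge (\log n)^{16}/\sqrt n$ & \textbf{Hard}$^{c}$ & Theorem~\ref{thm:sq}\\
binary & $\rho=o(1/\sqrt{n\log n})$ & \textbf{Tractable}$^{d}$ & Theorem~\ref{thm:easy}\\
binary & uniform ($\rho=0$) & Tractable & \citet{AAEK}\\
\bottomrule
\end{tabular}

\smallskip
\begin{minipage}{0.9\linewidth}\small
$^{a}$ Under cryptographic assumptions.\\
$^{b}$ Unless Boolean formulas are tractably learnable (Assumption~\ref{ass:formulas}).\\
$^{c}$ For statistical query algorithms, with no assumption.\\
$^{d}$ To any inverse-polynomial error, by a proper statistical query algorithm.
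\end{minipage}
\end{table}

The rule ``these events occur in this order'' is one of the simplest classifiers for sequences. It appears as a serial episode in data mining \citep{MTV} and as a wildcard pattern in text search, and Boolean combinations of such rules are the piecewise testable languages \citep{Simon}. Since our lower bounds allow any efficiently evaluable hypothesis, they apply to every class that contains these rules.

A worst-case reduction often produces rigid inputs, and one may hope that slightly perturbed inputs are easy, as in smoothed analysis \citep{ST}. For subsequences, hardness survives a much stronger perturbation, in which only about $n^{1/2+\delta}$ randomly located bits of each string are retained.

\section{Subsequences and Counter Programs}\label{sec:prelim}

\paragraph{Shuffle ideals.}
We write $u\preceq x$ if the \emph{pattern} $u$ can be obtained from the \emph{text} $x$ by deleting letters. Let $f_u(x)=1$ if $u\preceq x$, and $f_u(x)=0$ otherwise. Our concept class is
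\[
\cC_n=\bigl\{f_u:\bits^n\to\bits \bigm| u\in\bits^\star\bigr\}.
\]

\paragraph{Greedy matching.}
Let $\bar u$ be $u$ followed by infinitely many ones. The \emph{pointer} of $u$ on $x$ is defined by $p_0=0$ and
\[
p_t=p_{t-1}+\mathbf 1\bigl[x_t=\bar u_{p_{t-1}+1}\bigr].
\]
By induction, $p_t$ is the length of the longest prefix of $\bar u$ that is a subsequence of $x_1\cdots x_t$. Hence $f_u(x)=1$ if and only if $p_n\ge |u|$. A pointer advances by at most one per letter, so two pointers into $\bar u$ that read the same letters never cross.

\paragraph{Formulas.}
A formula on $z\in\bits^N$ is a binary tree of $\wedge$ and $\vee$ gates whose leaves are literals or constants. Its size is the number of leaves. Put $m=2N+2$ and
\[
y(z)=(z_1,\dots,z_N,\neg z_1,\dots,\neg z_N,1,0)\in\bits^m .
\]
Every leaf is a coordinate of $y=y(z)$, and $y$ always has exactly $N+1$ ones.

\paragraph{Counter programs.}
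A counter program is a sequence of instructions $(j,\ell)$, where $j\ge0$ is the \emph{guard} and $\ell\in[m]$. The instructions are executed in order, and $(j,\ell)$ means
\begin{center}
if the counter equals $j$ and $y_\ell=1$, then add one to the counter.
\end{center}
We write $\mathrm{lift}(j)$ for the instruction with guard $j$ that reads the constant $1$.

\subsection{From formulas to counter programs}

Each instruction acts on counter values in an order-preserving way. The simulation of formulas by order-preserving branching programs is a known idea \citep{BLMS,DMRTV}. We need the following restricted form of it.

\begin{lemma}[Formula $\to$ Counter Program]\label{lem:counter}
For every formula $\varphi$ of size at most $s$ there is a counter program with exactly $s^2$ instructions, all with guards in $\{0,\dots,s-1\}$, that on every input $z$ takes the counter from $0$ to $s-1+\varphi(z)$.
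\end{lemma}

\begin{proof}
By taking conjunctions with the constant $1$, assume that the size is exactly $s$. For every $j\ge0$ we build a program $P(\varphi,j)$ with at most $s^2$ instructions and guards in $[j,j+s-1]$ that takes the counter from $j$ to $j+s-1+\varphi(z)$. For a leaf $y_\ell$ the program is $(j,\ell)$. Otherwise, let the two subformulas $\varphi_1,\varphi_2$ have sizes $s_1,s_2$.

If $\varphi=\varphi_1\wedge\varphi_2$, use
\[
P(\varphi_1,j),\quad P(\varphi_2,j+s_1),\quad \mathrm{lift}(j+s_1-1),\dots,\mathrm{lift}(j+s-2).
\]
When $\varphi_1$ is false, the first part leaves the counter at $j+s_1-1$. This is below all guards of the second part, and the lifts then raise it to $j+s-1$. When $\varphi_1$ is true, the second part ends at $j+s-1+\varphi_2(z)$, above the guards of all the lifts.

If $\varphi=\varphi_1\vee\varphi_2$, use
\[
P(\varphi_1,j),\quad \mathrm{lift}(j+s_1),\dots,\mathrm{lift}(j+s-1),\quad \mathrm{lift}(j+s_1-1),\quad P(\varphi_2,j+s_1).
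\]
When $\varphi_1$ is true, the first group of lifts raises the counter to $j+s$, above all guards. When $\varphi_1$ is false, that group does nothing, the next lift raises the counter to $j+s_1$, and the last part ends at $j+s-1+\varphi_2(z)$.

In both cases there are at most $s_1^2+s_2^2+s_2+1\le s^2$ instructions. Finally, pad $P(\varphi,0)$ with instructions that have guard $0$ and read the constant $0$.
\end{proof}

For example, $z_1\vee z_2$ becomes $(0,1),\mathrm{lift}(1),\mathrm{lift}(0),(1,2)$.

\section{Learning Models}

\paragraph{PAC learning \citep{Valiant}.}
The learner receives independent examples $(x,f(x))$, where $f\in\cC_n$ and $x$ has an unknown distribution $\cD$. With probability at least $1-\beta$ it must output a hypothesis $h$ with $\Pr_{x\sim\cD}[h(x)\ne f(x)]\le\alpha$. It is \emph{tractable} if both its running time and the time to evaluate $h$ are $\poly(n,1/\alpha,1/\beta)$. It is \emph{proper} if $h\in\cC_n$. None of our lower bounds requires properness. A tractable \emph{weak} learner runs in time $\poly(n)$ and has error at most $1/2-1/\poly(n)$ with probability at least $3/4$.

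\paragraph{Smooth distributions.}
For $\rho\in[0,1]$, a distribution on $\bits^n$ is \emph{$\rho$-smooth} if it can be generated as follows. Draw a string from an arbitrary distribution. Independently for each bit, keep it with probability $\rho$, and otherwise replace it by a uniform bit. Labels are computed from the resulting string, so there is no label noise. The case $\rho=1$ is distribution-free learning, and $\rho=0$ gives the uniform distribution $\cU$. Applying the noise twice multiplies the parameters, so a $\rho$-smooth distribution is also $\rho'$-smooth for every $\rho'\ge\rho$.

\paragraph{Statistical queries \citep{Kearns}.}
A statistical query (SQ) algorithm sees no examples. It submits functions $\psi:\bits^n\times\bits\to[-1,1]$ and receives $\E_{\cD}[\psi(x,f(x))]$ up to an adversarial additive error, whose bound is called the tolerance.

\paragraph{The hardness assumption.}
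Our computational lower bounds use only the following.

\begin{assumption}\label{ass:formulas}
No algorithm PAC learns formulas of size $s$ on $N$ variables, under all distributions, in time $\poly(N,s,1/\alpha,1/\beta)$.
\end{assumption}

This holds if inverting RSA, factoring Blum integers, or deciding quadratic residuosity is hard \citep{KV}. It holds already for DNF formulas under the random $K$-SAT assumption of \citet{DS}, and under the local pseudorandom generator assumption of \citet{DV}. By boosting \citep{Schapire}, it also excludes polynomial-time distribution-free weak learning of formulas.

\section{Hardness of PAC Learning}

We give two ways to run a counter program by greedy matching. The first is exact. The second works when every bit of the text is almost a fair coin.

\subsection{Distribution-free hardness}\label{sec:free}

\begin{lemma}[Formula $\to$ Binary Subsequence]\label{lem:exact}
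For all $N,s$ there is a map $z\mapsto x(z)$, computable in time $\poly(N,s)$, from $\bits^N$ to binary strings of a common length $O(Ns^3)$, with the following property. For every formula $\varphi$ of size at most $s$ there is a binary pattern $u_\varphi$ of length $O(Ns^3)$, ending in $1$, such that for all $z$,
\[
u_\varphi\preceq x(z)\iff\varphi(z)=1 .
\]
\end{lemma}

\begin{proof}
Both strings are concatenations of the \emph{units} $\sS=01$ and $\sL=001$. Suppose that greedy matching of a pattern unit begins at the start of a text unit. It then ends at the end of a text unit, as follows.
\begin{itemize}
\item A pattern unit $\sS$ consumes one text unit, of either kind.
\item A pattern unit $\sL$ that meets a text unit $\sL$ consumes only that unit.
\item A pattern unit $\sL$ that meets a text unit $\sS$ consumes it and the next unit, of either kind.
\end{itemize}
Give the pattern units $\sS$ and $\sL$ weights $1$ and $2$. The \emph{credit} is the weight of the pattern matched so far minus the number of text units consumed. It increases by one when $\sL$ meets $\sL$, and is otherwise unchanged.

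\textbf{The construction.}
Let $B=s+1$. A text \emph{frame} consists of $m$ \emph{cells} of $B$ units each. Cell $\ell$ is $\sL\sS^{s}$ if $y_\ell(z)=1$, and $\sS^{s+1}$ otherwise. Let $x'(z)$ consist of $s^2$ copies of this frame. Obtain $x(z)$ by deleting the last $s$ units of $x'(z)$, all of which are $\sS$. The length of $x(z)$ does not depend on $z$, since $y(z)$ has $N+1$ ones.

Take the program of Lemma~\ref{lem:counter}, and form $u_\varphi$ by replacing each instruction $(j,\ell)$ with
\[
\sS^{(\ell-1)B+j}\;\sL\;\sS^{(m-\ell+1)B-j-2}.
\]
The last exponent is nonnegative because $j\le s-1$. This block has weight $mB$, which is the number of units in a frame.

\textbf{Correctness.}
Match $u_\varphi$ greedily against $x'(z)$. The credit is never negative, so the text does not run out. We show by induction that after each block the credit equals the counter. Suppose that both equal $c\in[0,s]$ before the block of $(j,\ell)$. The unit $\sL$ of this block meets the text unit at offset $j-c$ from the start of cell $\ell$ in the corresponding frame. Since $|j-c|<B$, that unit is the first of a cell only when $c=j$. It is therefore $\sL$ exactly when $c=j$ and $y_\ell=1$, which is the condition for incrementing the counter.

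The final credit is thus $s-1+\varphi(z)$, and it equals the number of units of $x'(z)$ that are left unread. So the greedy match fits inside $x(z)$ exactly when $\varphi(z)=1$.
\end{proof}

The text does not depend on the formula, so Lemma~\ref{lem:exact} is a prediction-preserving reduction in the sense of \citet{PW}. It answers the question of \citet{AAEK}.

\begin{theorem}[Distribution-Free Hardness over the Binary Alphabet]\label{thm:free}
Under Assumption~\ref{ass:formulas}, for every constant $\varepsilon>0$, the class $\{f_u\in\cC_n : |u|\le n^{\varepsilon}\}$ has no tractable distribution-free weak learner.
\end{theorem}

\begin{proof}
Append zeros to $x(z)$ to reach a length $n=\poly(N,s)$ such that $n^\varepsilon$ exceeds the bound on $|u_\varphi|$. This changes no label, because $u_\varphi$ ends in $1$. Examples for $\varphi$ thereby become examples for $f_{u_\varphi}$. Composing a hypothesis for $f_{u_\varphi}$ with this map gives a hypothesis for $\varphi$ with the same error. A tractable weak learner for the class would therefore weakly learn formulas under every distribution.
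\end{proof}

Up to quasi-polynomial factors, a single subsequence is as hard to learn as an arbitrary nondeterministic automaton.

\begin{corollary}\label{cor:nfa}
Binary shuffle ideals are PAC learnable in quasi-polynomial time if and only if binary NFAs are, where time is measured in the input length and the number of states.
\end{corollary}

\begin{proof}
The function $f_u$ has a DFA with $|u|+1$ states, and we may take $|u|\le n+1$. Conversely, consider an NFA with $q$ states on inputs of length $N$. Whether one letter leads from a given state to another is a literal or a constant. For a longer segment, take the disjunction, over all middle states, of the conjunction of the formulas for its two halves. This gives a formula for acceptance of size at most $q^2(2q)^{\lceil\log_2N\rceil}$, to which Lemma~\ref{lem:exact} applies.
\end{proof}

\subsection{Hardness under smooth distributions}\label{sec:smooth}

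One flipped bit can corrupt the counter of Lemma~\ref{lem:exact}, so noisy texts need a different encoding. On fair bits the pointer advances at rate $1/2$, whatever the pattern is. On bits that are slightly biased toward $0$, it moves slightly faster inside a run of zeros of the pattern than inside a run of ones. We store the counter as the lead of the pointer over a fixed schedule. The text contains a short burst of biased bits for each true coordinate of $y(z)$. For the instruction $(j,\ell)$, the pattern contains a run of zeros that a pointer with lead ``$j$'' is crossing during burst $\ell$. Repeating this pushes the lead up to ``$j+1$''. There the pointer leaves the run, and the pushing stops.

\begin{lemma}[Formula $\to$ Subsequence of a Noisy Text]\label{lem:noisy}
Let $N,s,\lambda$ be positive integers, let $K$ be a power of two, and put $A=600s^3(N+1)$ and $\rho=1/K$. There are an integer $n$ with
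\[
K^2\le n\le\lambda A^2K^2
\]
and a randomized map $X:\bits^N\to\bits^n$, computable in time $\poly(n)$, such that:
\begin{enumerate}
\item For every distribution of $z$, the distribution of $X(z)$ is $\rho$-smooth.
\item For every formula $\varphi$ of size at most $s$ there is a binary pattern $u$ with $\Pr[f_u(X(z))\ne\varphi(z)]\le2^{-\lambda}$ for all $z$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:noisy}. The bound on $n$ says that $\rho\sqrt n\le A\sqrt\lambda$ however large $K$ is, and this is what yields the exponent $1/2$.

\begin{theorem}[Hardness under Smooth Distributions]\label{thm:smooth}
Under Assumption~\ref{ass:formulas}, for every constant $\delta\in(0,1/2]$, no tractable algorithm weakly learns $\cC_n$ under all $n^{-1/2+\delta}$-smooth distributions.
\end{theorem}

\begin{proof}
Suppose that such a learner exists, with advantage $\gamma=1/\poly(n)$. Given $N$ and $s$, apply Lemma~\ref{lem:noisy} with $\lambda=N+s$ and with $K$ the least power of two satisfying $K^{2\delta}\ge A\sqrt\lambda$. Then $n=\poly(N,s)$ and
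\[
\rho\le\frac{A\sqrt\lambda}{\sqrt n}\le\frac{K^{2\delta}}{\sqrt n}\le n^{-1/2+\delta}.
\]
Convert each example $(z,\varphi(z))$ into $(X(z),\varphi(z))$ using fresh coins, and run the learner for at most its time bound. Except with probability $\poly(n)2^{-\lambda}$, all the labels agree with $f_u$. The examples can therefore be coupled with genuine examples from an admissible distribution.

Write $\omega$ for the coins of $X$. If $N+s$ is large enough, then with probability at least $2/3$ the resulting hypothesis satisfies
\[
\Pr_{z,\omega}\bigl[h(X(z;\omega))\ne\varphi(z)\bigr]\le\tfrac12-\gamma+2^{-\lambda}\le\tfrac12-\tfrac\gamma2 .
\]
By Markov's inequality, for at least a $\gamma/2$ fraction of the strings $\omega$, the deterministic hypothesis $z\mapsto h(X(z;\omega))$ has error at most $1/2-\gamma/4$. Run the learner a constant number of times, try $O(1/\gamma)$ strings $\omega$ for each run, and select the best hypothesis on $\poly(1/\gamma)$ fresh examples. With probability at least $3/4$ its error is at most $1/2-\gamma/8$. The finitely many small pairs $(N,s)$ are handled by exhaustive search. We have obtained a distribution-free weak learner for formulas, contrary to Assumption~\ref{ass:formulas}.
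\end{proof}

For SQ algorithms no assumption is needed, and $n^\delta$ improves to a polylogarithm.

\begin{theorem}[Unconditional SQ Hardness]\label{thm:sq}
No SQ algorithm with $\poly(n)$ queries of tolerance $1/\poly(n)$ weakly learns $\cC_n$ under all $\rho$-smooth distributions, where $\rho=\min\{1,(\log_2 n)^{16}/\sqrt n\}$.
\end{theorem}

\begin{proof}
We combine Lemma~\ref{lem:noisy} with the usual argument for parities \citep{Kearns,BFJKMR}. Every parity on $N$ bits has a formula of size at most $s=4N^2$. Take $\lambda=N$, $K=2^{\lceil\sqrt N\rceil}$, and $z$ uniform. Then $\log_2n=\Theta(\sqrt N)$ and $\sqrt n/K=O(N^{7.5})=O(\log^{15}n)$. So the distribution of $X(z)$ is admissible for large $N$.

For a query $\psi$, write $\E_\omega[\psi(X(z;\omega),b)]=\psi_0(z)+(-1)^b\psi_1(z)$, where $|\psi_1|\le1$. If the target pattern encodes the parity of $S\subseteq[N]$, then the value of the query is within $2^{1-N}$ of $\E[\psi_0]+\widehat{\psi_1}(S)$. By Parseval's identity, $\E[\psi_0]$ is a legal answer for all but $\poly(n)$ sets $S$. Let the oracle give this answer whenever it is legal.

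Fix the coins of the algorithm. For all but $\poly(n)$ sets $S$ it then sees the same answers and outputs the same hypothesis $h$. By Parseval's identity for $z\mapsto\E_\omega[(-1)^{h(X(z;\omega))}]$, this hypothesis has the required advantage for at most $\poly(n)$ sets $S$. Since $\poly(n)=2^{O(\sqrt N)}$, the algorithm succeeds on a uniformly random $S$ with probability $o(1)$.
\end{proof}

\subsection{Comparison to \citet{AAEK} and related work}

The plan of encoding a formula in the pattern and an assignment in the text is due to \citet{AAEK}. Their alphabet grows with the depth of the formula, whereas Lemma~\ref{lem:exact} handles all depths with two letters. They also prove that proper learning is NP-hard, which does not restrict learners with other hypotheses. We know of no earlier hardness result for shuffle ideals under smooth distributions. Hardness under smoothed inputs has been shown for neural networks by \citet{DSV}, with a different construction.

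In fine-grained complexity, alignment gadgets encode Boolean computation in the length of a longest common subsequence, also over small alphabets \citep{BK,AHWW}. There, letters may be skipped in both strings, and the optimal alignment chooses among alternatives. In our problem every letter of the pattern must be matched, and the greedy rule leaves no choice.

Other work on learning subsequences concerns sample complexity \citep{DR} and learning with queries \citep{MSZ}. The algorithms of \citet{Chen} assume independent or Markovian letters. A smooth distribution is an arbitrary mixture of nearly unbiased product distributions, so these algorithms do not cover it.

\section{Learning below the Threshold}\label{sec:easy}

We now show that the exponent $1/2$ in Theorem~\ref{thm:smooth} is optimal. The algorithm follows the left-to-right scheme of \citet{AAEK}. The difficulty is that each letter is detected through a signal of order $\alpha/\sqrt n$, which can be far smaller than the statistical distance between $\cD$ and $\cU$. We therefore compare the two distributions multiplicatively.

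\begin{lemma}\label{lem:compare}
Let $0<\eta\le1/2$, and let $\cD$ be $\rho$-smooth with $\rho\le1/\bigl(100\sqrt{n\ln(2/\eta)}\bigr)$. Then every $E\subseteq\bits^n$ satisfies
\[
\cD(E)\le2\,\cU(E)+\eta\qquad\text{and}\qquad\cU(E)\le2\,\cD(E)+\eta .
\]
\end{lemma}

\begin{proof}
Both inequalities are preserved by mixtures, so assume that $\cD$ is obtained by applying the noise to one fixed string. Let $S(x)$ be the number of agreements of $x$ with that string minus the number of disagreements. Then
\[
\Bigl|\ln\frac{\cD(x)}{\cU(x)}\Bigr|
=\Bigl|\frac n2\ln(1-\rho^2)+\frac{S(x)}2\ln\frac{1+\rho}{1-\rho}\Bigr|
\le n\rho^2+2\rho|S(x)| .
\]
By Hoeffding's inequality, under either distribution $|S(x)|\le\rho n+\sqrt{2n\ln(2/\eta)}$ except with probability $\eta$. For such $x$ the right-hand side is at most $3\cdot10^{-4}+2\sqrt2/100<\ln2$.
\end{proof}

\begin{theorem}[Learning under Very Smooth Distributions]\label{thm:easy}
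There is a proper algorithm that learns $\cC_n$ to error $\alpha$, with confidence $1-\beta$ and in time $\poly(n,1/\alpha,\log(1/\beta))$, under every $\rho$-smooth distribution with
\[
\rho\le\frac1{100\sqrt{n\ln(200n/\alpha)}} .
\]
It can be implemented with $O(n)$ statistical queries of tolerance $\alpha/(120\sqrt n)$.
\end{theorem}

\begin{proof}
Let $f=f_u$ be the target. For a word $v$, let $t$ be the length of the shortest prefix of $x$ that contains $v$ as a subsequence. Put $\chi_v(x)=2x_{t+1}-1$ if $t$ exists and $t<n$, and $\chi_v(x)=0$ otherwise.

\textbf{The algorithm.}
For each $b\in\bits$, start from the empty word $v$ and repeat the following step $n$ times. Estimate $\E_\cD[(f-b)\chi_v]$ to within $\alpha/(120\sqrt n)$, and append $1$ to $v$ if the estimate is positive and $0$ otherwise. The candidates are all prefixes of the two resulting words, together with $1^{n+1}$. They include both constant functions. Estimate the error of every candidate to within $\alpha/4$, and return the best. Each estimate can be obtained from fresh examples by Hoeffding's inequality.

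It suffices to show that some candidate has error at most $\alpha/2$. This is clear if $f$ is constant, so let $k=|u|\in[1,n]$. Put
\[
\theta=2^{-n}\binom{n-1}{k-1},\qquad \eta=\frac{\alpha}{100\sqrt n}.
\]
Lemma~\ref{lem:compare} applies with this $\eta$.

\textbf{The choice of $b$.}
The map from $x$ to the vector of pointer increments $(p_t-p_{t-1})_{t\le n}$ is a bijection of $\bits^n$, and $f(x)=1$ exactly when this vector has at least $k$ ones. Suppose that $k>n/2$. The ratio $\sum_{j\ge k}\binom nj/\binom nk$ is nonincreasing in $k$, so it is at most $2^n/\binom n{\lceil n/2\rceil}\le2\sqrt n$. Also $\binom nk\le2\binom{n-1}{k-1}$. Hence $\cU(f=1)\le4\sqrt n\,\theta$. If $k\le n/2$, the same argument with $n-k+1$ in place of $k$ gives $\cU(f=0)\le4\sqrt n\,\theta$. By Lemma~\ref{lem:compare}, in either case there is a $b\in\bits$ with
\begin{equation}\label{eq:minority}
\cD(f\ne b)\le8\sqrt n\,\theta+\eta .
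\end{equation}
If $\cD(f\ne b)\le\alpha/2$, the constant $b$ is a good candidate. Otherwise \eqref{eq:minority} gives $\theta\ge\alpha/(17\sqrt n)$, and so $\eta\le\theta/5$. We show that in this case the run with this value of $b$ produces $u$ as a prefix.

\textbf{Pivotal pairs.}
Suppose that $v=u_1\cdots u_i$ with $i<k$. Flipping bit $t+1$ does not change $t$, so it divides the strings with $\chi_v\ne0$ into pairs $(x^+,x^-)$, where $x^+_{t+1}=u_{i+1}$. After that bit the two pointers are at $i+1$ and $i$, and they read the same remaining letters. Thus $f(x^+)\ge f(x^-)$. Call the pair \emph{pivotal} if the inequality is strict.

To count pivotal pairs, delete coordinate $t+1$ from the vector of increments. This is the coordinate just after the $i$-th one, or the first coordinate if $i=0$. The deletion maps the strings $x^+$ bijectively onto the vectors in $\bits^{n-1}$ with at least $i$ ones, and it does the same for the strings $x^-$. A string $x^+$ is positive exactly when its image has at least $k-1$ ones. A string $x^-$ is positive exactly when its image has at least $k$ ones. The number of pivotal pairs is the difference of these two counts, namely $\binom{n-1}{k-1}=2^n\theta$.

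\textbf{The signal.}
We have
\[
(2u_{i+1}-1)\,\E_\cD[(f-b)\chi_v]=\sum_{(x^+,x^-)}\Bigl[(f(x^+)-b)\,\cD(x^+)-(f(x^-)-b)\,\cD(x^-)\Bigr].
\]
A pivotal pair contributes $\cD(x^+)$ if $b=0$, and $\cD(x^-)$ if $b=1$. By Lemma~\ref{lem:compare}, these contributions total at least $(\theta-\eta)/2$. A pair with both labels equal to $b$ contributes zero. A pair with both labels equal to $1-b$ contributes $\pm(\cD(x^+)-\cD(x^-))$. Its two strings differ in one bit, so smoothness gives
\[
|\cD(x^+)-\cD(x^-)|\le\rho\,\bigl(\cD(x^+)+\cD(x^-)\bigr).
\]
By \eqref{eq:minority} and $\rho\le1/(100\sqrt n)$, the sum is therefore at least
\[
\frac{\theta-\eta}2-\rho\,\cD(f\ne b)\ \ge\ 0.4\,\theta-0.082\,\theta\ \ge\ \frac{\alpha}{60\sqrt n}.
\]
This exceeds the tolerance, so the algorithm appends $u_{i+1}$. By induction, $u$ is a candidate.
\end{proof}

\section{Discussion and Open Questions}

Two letters suffice to make subsequence patterns hard to learn, and the hardness persists until the bias of the input bits falls to about $n^{-1/2}$. The same comparison explains both sides of this threshold. Biases of size $\rho$ can displace the greedy pointer by about $\rho n$, while its random fluctuations are about $\sqrt n$. When the displacement is much larger than the fluctuations, it can carry a computation.

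The lower bounds pass to other natural classes over the binary alphabet. Shuffle ideals are extended regular pattern languages in the sense of \citet{Shinohara}. Also, for $|u|\le n$, the edit distance between $u$ and $x\in\bits^n$ is at most $n-|u|$ exactly when $u\preceq x$. So Theorems~\ref{thm:free}, \ref{thm:smooth} and~\ref{thm:sq} hold for learning a single edit-distance ball, a class studied by \citet{BHJT}.

Our bounds leave a polylogarithmic gap in $\rho$ for SQ algorithms, and it would be interesting to close it. The condition in Theorem~\ref{thm:easy} also depends on the target error, and we do not know whether this is necessary. Finally, Corollary~\ref{cor:nfa} loses a quasi-polynomial factor. Does learning DFAs reduce in polynomial time to learning one binary shuffle ideal?

\appendix

\section{Running a Counter Program on a Noisy Text}\label{app:noisy}

\begin{proof}[Proof of Lemma~\ref{lem:noisy}]
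Recall that $m=2N+2$, $A=300s^3m$ and $\rho=1/K$. Set
\[
\tau=\lambda AK,\qquad \Delta=8\tau,\qquad B=(s+1)\Delta,\qquad R=8K .
\]
Here $\tau$ is the length of a burst, a lead of $\Delta$ represents one unit of the counter, and each instruction is repeated $R$ times. Note that $\rho\tau$ is an integer and that $\rho R\tau=\Delta$.

Both the text and the pattern contain $s^2R$ frames of $m$ cells each. We number all the cells consecutively by $h=0,\dots,H-1$, where $H=s^2Rm$. The \emph{type} of a cell is its position $\ell\in[m]$ within its frame.

\paragraph{The text.}
Given $z$, all bits of $X(z)$ are independent. Each is either \emph{fair} or \emph{biased}, and a biased bit equals $0$ with probability $(1+\rho)/2$. The text begins with $2\tau$ fair bits, followed by the $H$ cells. A cell of type $\ell$ consists of
\begin{itemize}
\item $2B$ fair bits, if $y_\ell(z)=0$;
\item $\tau$ biased bits followed by $2B-(1-\rho)\tau$ fair bits, if $y_\ell(z)=1$.
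\end{itemize}
In both cases the expected number of ones in the cell is exactly $B$. Since $y(z)$ has $N+1$ ones, the total length is
\[
n=2\tau+s^2R\bigl(2Bm+(N+1)\rho\tau\bigr)
\]
for every $z$. Using $B\le16s\tau$, we get
\begin{equation}\label{eq:length}
K^2\le n\le2\tau+264\,s^3mK\tau\le AK\tau=\lambda A^2K^2 .
\end{equation}
As $K$ is a power of two, $X(z)$ can be sampled exactly in time $\poly(n)$. It has the distribution obtained by applying the noise to a string with zeros at the biased positions and uniform bits elsewhere. This proves the first part of the lemma.

\paragraph{The pattern.}
Take the program for $\varphi$ from Lemma~\ref{lem:counter}, and assign $R$ consecutive frames to each of its $s^2$ instructions. Every pattern cell has $B$ letters, at offsets $0,\dots,B-1$. In a frame assigned to $(j,\ell)$, the cell of type $\ell$ has zeros at the offsets in
\[
W_j=\bigl[\,j\Delta,\ (j+1)\Delta+3\tau\,\bigr),
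\]
and all other letters of the frame are ones. The window $W_j$ fits in the cell because $j\le s-1$. The pattern $u$ consists of the $H$ cells followed by $s\Delta$ ones, so $|u|=HB+s\Delta$.

\paragraph{Decomposing the pointer.}
Fix $z$ and let $x=X(z)$. Define the schedule and the lead by
\[
r_t=\sum_{i\le t}\Pr[x_i=1],\qquad
d_t=\rho\cdot\bigl|\{i\le t:\ x_i\text{ is biased and }\bar u_{p_{i-1}+1}=0\}\bigr| .
\]
Given $x_1,\dots,x_{t-1}$, the pointer advances at step $t$ with probability $(r_t-r_{t-1})+(d_t-d_{t-1})$. Therefore
\[
M_t=p_t-r_t-d_t
\]
is a martingale, and conditionally on the past each increment lies in an interval of length one. By the maximal Azuma--Hoeffding inequality and \eqref{eq:length},
\[
\Pr\Bigl[\max_{t\le n}|M_t|\ge\tau\Bigr]\le2e^{-2\tau^2/n}\le2e^{-2\lambda}\le2^{-\lambda}.
\]
From now on assume that $|M_t|<\tau$ for all $t$. We show that then $f_u(x)=\varphi(z)$.

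\paragraph{The effect of one biased bit.}
The lead changes only at biased bits, and only by increments of $\rho$. Let $x_t$ be a biased bit in text cell $h$, and write $d=d_{t-1}$ and $o=p_{t-1}-hB$. The schedule satisfies $hB+\tau\le r_{t-1}<hB+3\tau/2$, so
\begin{equation}\label{eq:offset}
d<o<d+3\tau .
\end{equation}

We first check by induction on $t$ that the lead never exceeds $s\Delta+4\tau$. If $d\le s\Delta+4\tau$, then \eqref{eq:offset} gives $0<o<B$. So the next pattern letter is the one at offset $o$ in pattern cell $h$. It is a zero only if $o\in W_j$ for some $j\le s-1$. In that case $d<s\Delta+3\tau$, and the bound still holds after adding $\rho$.

Consequently, during the frames of an instruction $(j,\ell)$, the lead increases exactly at those biased bits that lie in cells of type $\ell$ and have $o\in W_j$. For a biased bit in a cell of type $\ell$, \eqref{eq:offset} gives two rules.
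\begin{enumerate}
\item[(a)] If $j\Delta\le d<(j+1)\Delta$, then the lead increases.
\item[(b)] If the lead increases, then $j\Delta-3\tau<d<(j+1)\Delta+3\tau$.
\end{enumerate}

\paragraph{The effect of one instruction.}
Let $I_c=[c\Delta,\,c\Delta+4\tau]$. We claim that after the frames of each instruction, the lead lies in $I_c$, where $c$ is the counter value after that instruction. Initially the lead and the counter are both zero. Suppose that the claim holds, with counter $c$, just before the instruction $(j,\ell)$.
\begin{itemize}
\item If $y_\ell=0$, then cells of type $\ell$ contain no biased bits. Neither the lead nor the counter changes.
\item If $c\le j-1$, then the lead is at most $j\Delta-4\tau$. If $c\ge j+2$, then it is at least $(j+1)\Delta+8\tau$. In both cases it does not change, by (b), and neither does the counter.
\item If $y_\ell=1$ and $c\in\{j,j+1\}$, then the new counter value is $j+1$. By (b), the lead stays at most $(j+1)\Delta+4\tau$. It starts at $j\Delta$ or above, and the cells of type $\ell$ in these frames contain $R\tau=\Delta/\rho$ biased bits. By (a), it reaches at least $(j+1)\Delta$. So it ends in $I_{j+1}$.
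\end{itemize}

\paragraph{Conclusion.}
At the end of the text we have $r_n=HB+\tau$ and $d_n\in I_{s-1+\varphi(z)}$. If $\varphi(z)=1$, then
\[
p_n>(HB+\tau)+s\Delta-\tau=|u| .
\]
If $\varphi(z)=0$, then
\[
p_n<(HB+\tau)+(s-1)\Delta+4\tau+\tau=|u|-2\tau .
\]
Hence $u\preceq x$ if and only if $\varphi(z)=1$, which proves the second part of the lemma.
\end{proof}

\end{document}
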